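# Nonlinear Compression of Totally Positive Distributions Reduces to Principal Components, with applications to Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a *totally positive* random vector in $[0,1]^d$ can be compressed. Our main result is that whatever $B$ nats of information reveal about its coordinates lies within $\varepsilon$ of a linear space of dimension $K(\varepsilon)B$. The constant depends neither on $d$ nor on the distribution. Hence principal component analysis is optimal among all compression schemes, up to a constant factor in the rate and a small additive loss in distortion. In the same sense, the covariance spectrum determines the logarithm of the number of Gaussian bumps that a kernel density estimator needs. The result fails for positively associated vectors. The proof develops the idea, behind the estimator of Zartash and Robeva, that minima and maxima of samples behave like samples.

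## 1 Introduction

A distribution on $\mathbb R^d$ is *multivariate totally positive of order 2* (MTP$_2$) if it has a density $f$, with respect to a product measure, such that
$$f(x)f(y)\le f(x\wedge y)f(x\vee y)\qquad\text{for all }x,y.$$
Here $\wedge$ and $\vee$ act coordinate-wise. Discrete distributions are included, and $f$ may vanish.

Zartash and Robeva [ZR19] proposed estimating such a distribution by placing Gaussian bumps on the *min-max closure* of a sample, the smallest superset closed under $\wedge$ and $\vee$. They asked how large this closure is, and hoped that its size would overcome the curse of dimensionality. A more basic question underlies theirs: how many bumps does a totally positive distribution need?

The logarithm of this number is an intrinsic dimension. In general it cannot be read off from the covariance matrix. A distribution carried by a curved manifold or an error-correcting code may be highly compressible although its coordinates are uncorrelated.

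We prove that total positivity excludes this behavior in every dimension (cf. Theorem 3). Any compression of an MTP$_2$ vector can be matched by a linear projection whose rank is proportional to the information retained. No smoothness, symmetry or graphical structure is assumed.

The simplest case shows the role of the min-max closure. Suppose that every ordered pair of coordinates of an MTP$_2$ vector $X\in\{0,1\}^d$ takes the value $(0,1)$ with probability at least $\gamma$. The minimum of all points of the support with $x_i=1$ is then the $i$-th unit vector, so the support is the whole cube. This says nothing about the mass of the new points. We show that the entropy of $X$ is nevertheless at least $c(\gamma)d$ (cf. Remark 7).

The proof generates two samples from a common source of randomness, one noisy bit at a time. Their minimum and maximum behave almost like samples. This prevents coordinates that are far from comparable from being revealed gradually, over many sampling densities. Friedgut's junta theorem prevents them from being revealed abruptly.

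### 1.1 Related work

MTP$_2$ implies positive association [FKG71]. It is preserved by marginalization, by conditioning, and by composition with MTP$_2$ kernels [KR80]. Madiman, Melbourne and Roberto [MMR25] point out that [KR80] already contains its preservation under Gaussian convolution, conjectured in [ZR19]. Estimation in fixed dimension is studied in [RSTU21, HMRR20].

For associated variables, covariances control dependence through Newman's inequality [New80]. That bound involves the sum of all covariances, so it does not give estimates uniform in $d$. For Gaussian vectors, the optimality of principal components is classical [CT06]. For log-concave vectors, comparing entropy with covariance is equivalent to the slicing problem [BM11], solved in [KL25]. We know of no earlier result of this kind under total positivity. Prediction from few coordinates of a spin system is studied in [GP24].

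Several of our tools are borrowed. Revealing random coordinates to reduce covariances is the pinning method [Mon08, Eld20]. Monotone sequential sampling was used to study influences in [GG06]. Lemma 10(b) is a sequential form of the entropic four functions inequality [GRST21, MMR25], with its deficit retained. Its use is close in spirit to Sheffield's cluster swapping [She05]. The junta argument is Friedgut's [Fri98].

### 1.2 Organization

Section 2 states the main theorem and its applications. Section 3 reduces it to Theorem 6 and Proposition 8, and Section 4 proves the proposition. Section 5 develops the coupling. Section 6 proves Theorem 6 from two lemmas, whose proofs are in Appendices A and B. Section 7 lists open questions.

## 2 Linear Structure of Totally Positive Distributions

Throughout, $X\in[0,1]^d$ is MTP$_2$. We write $\|\cdot\|$ for the $L^2$ norm and $I(\cdot\,;\cdot)$ for mutual information in nats.

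**Definition 1.** A *summary* is any random element $Z$ jointly distributed with $X$. Its *predictions* are $M_i(Z)=E[X_i\mid Z]$.

Pinsker's inequality gives
$$\operatorname{Var}M_i(Z)\le I(X;Z)/2.\tag{1}$$
Under positive association alone, a short summary can predict a great many orthogonal directions.

**Counterexample 2.** Let $B_1,\dots,B_k$ be independent fair bits, and set $X_{ab}=B_aB_b$ for $a<b$. This vector is positively associated, has dimension $\binom k2$, and is determined by $k$ bits. With $s_a=2B_a-1$ we have $4X_{ab}=1+s_a+s_b+s_as_b$. Hence every eigenvalue of its covariance matrix is at least $1/16$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)$ with the following property. For every $d$, every MTP$_2$ vector $X\in[0,1]^d$ and every summary $Z$, there is a set $J$ of at most $K\,I(X;Z)$ coordinates such that each $M_i(Z)$ is within $\varepsilon$ in $L^2$ of the span of $1$ and the $M_j(Z)$, $j\in J$.*

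The proof is given at the end of Section 3. Our constant $K$ is effective but enormous.

Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $\operatorname{Cov}X$. Let $r(\delta)$ be the least $r$ with $\sum_{l>r}\nu_l\le\delta d$. The rate-distortion function $\mathcal R(\delta)$ is the infimum of $I(X;Z)$ subject to $E|X-E[X\mid Z]|^2\le\delta d$.

**Corollary 4.** *Every summary satisfies*
$$E\big|X-E[X\mid Z]\big|^2\ \ge\sum_{l>K I(X;Z)}\nu_l-\varepsilon^2d.\tag{2}$$
*Consequently, for all $\delta\ge0$,*
$$r(\delta+\varepsilon^2)\le K\,\mathcal R(\delta),\qquad \mathcal R(\delta+\varepsilon^2)\le r(\delta)\log(3/\varepsilon).$$

*Proof.* Let $\Sigma=\operatorname{Cov}E[X\mid Z]$. By Theorem 3, its largest $|J|$ eigenvalues sum to at least $\operatorname{tr}\Sigma-\varepsilon^2d$. Since $\Sigma\preceq\operatorname{Cov}X$, so do $\nu_1,\dots,\nu_{|J|}$. Subtracting from $\operatorname{tr}\operatorname{Cov}X$ gives (2) and the first consequence.

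For the second, project $X-EX$ onto its first $r(\delta)$ principal components. Round the result to an $\varepsilon\sqrt d$-net of the ball of radius $\sqrt d$. There is such a net with at most $(3/\varepsilon)^{r(\delta)}$ points. ∎

We next apply this to Gaussian convolutions. Let $G$ be an independent standard Gaussian vector, and let $\overline W$ be the quadratic Wasserstein distance divided by $\sqrt d$.

**Corollary 5.**

(a) *If a mixture of $N$ Gaussian bumps with covariance $h^2I$, and with any centers and weights, is within $\overline W$-distance $w$ of the law of $X$, then*
$$\log N\ge r\big((w+h)^2+\varepsilon^2\big)/K.$$

(b) *The ordinary kernel density estimator with bandwidth $h$ and $N\ge\varepsilon^{-4}(3/\varepsilon)^{r(\varepsilon^2)}$ samples has expected $\overline W$-error at most $5\varepsilon+h$.*

(c) *Let $h'=\varepsilon h/\sqrt K$. The mean squared error of the best affine estimator of $X$ from $X+h'G$ exceeds that of the best estimator from $X+hG$ by at most $2\varepsilon^2d$.*

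*Proof.* (a) Couple $X$ optimally with the mixture, and let $Z$ be the center of the chosen bump. Then $I(X;Z)\le\log N$ and $E|X-Z|^2\le(w+h)^2d$. Apply (2).

(b) Round both the true and the empirical distribution as in Corollary 4. Each rounding costs at most $\sqrt2\varepsilon$ in expectation. The rounded laws have expected total variation distance at most $\varepsilon^2/2$, on a set of diameter at most $2\sqrt d$. This costs another $\sqrt2\varepsilon$, and smoothing costs $h$.

(c) We have $I(X;X+hG)\le d/(8h^2)$. Projecting $X+h'G$ onto the principal components with $l\le Kd/(8h^2)$ retains noise of energy at most $\varepsilon^2d$. Apply (2). ∎

Part (a) applies in particular to any weighting of the min-max closure of a sample.

## 3 Level Sets of MTP$_2$ Predictions

A *probe* at coordinate $j$ is a bit equal to $1$ with probability $(1+2X_j)/4$. Given $X$, it is independent of all other probes and of all summaries already chosen. For a finite multiset $S$ of coordinates, $Z_S$ denotes a list of new probes at $S$. Note that $I(X;Z,Z_S)\le I(X;Z)+|S|$.

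Given $\gamma\in(0,1)$ and $\kappa\in(0,1/8]$, we always write
$$\alpha=\gamma/20,\qquad\eta=\alpha\kappa/12.$$

**Condition A.** *We are given a summary $Z^*$, a level $x\in[0,1]$, a number $\beta\in(0,1]$, and a set $V$ of at least two coordinates. Put $M_i^*=M_i(Z^*)$. Let $\chi_i=1$ if $M_i^*>x$, and $\chi_i=-1$ otherwise. We require:*

(A1) *$P(\chi_i=-1,\chi_j=1)\ge\gamma$ for all distinct $i,j\in V$.*

(A2) *$P(|M_i^*-x|<4\kappa)\le\alpha/8$ for all $i\in V$.*

(A3) *For every $S$, at most $|S|/\beta$ indices $i\in V$ satisfy $\|M_i(Z^*,Z_S)-M_i^*\|>\eta$.*

In words, the level sets are pairwise incomparable, they have a margin, and a few more probes cannot improve many predictions.

**Theorem 6.** *There is $c_0=c_0(\gamma,\kappa)>0$ such that, under Condition A, every summary $Z$ with $\|M_i(Z)-M_i^*\|\le\eta/8$ for all $i\in V$ satisfies $I(X;Z)\ge c_0\beta|V|$.*

**Remark 7.** For binary $X$, take $Z=Z^*=X$, $x=1/2$, $\kappa=1/8$ and $\beta=1$. Then (A2) and (A3) are automatic. We obtain the entropy bound announced in the introduction.

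**Proposition 8.** *For every $\varepsilon\in(0,1)$ there are $\gamma,\kappa$ such that, for every $c_0>0$, there is $K$ with the following property. Suppose that $m>K\,I(X;Z)$, and that each $M_i(Z)$, $i\le m$, is at distance more than $\varepsilon$ from the span of $1,M_1(Z),\dots,M_{i-1}(Z)$. Then Condition A holds for some $Z^*,x,\beta,V$, and some summary $Z'$ satisfies*
$$\max_{i\in V}\|M_i(Z')-M_i^*\|\le\eta/8,\qquad I(X;Z')<c_0\beta|V|.$$

*Proof of Theorem 3.* Take $\gamma,\kappa$ from Proposition 8, then $c_0$ from Theorem 6, then $K$ from Proposition 8. Add coordinates to $J$ one at a time, as long as some prediction is more than $\varepsilon$ from the current span. If at the end $|J|>K\,I(X;Z)$, then Proposition 8 contradicts Theorem 6. ∎

## 4 Proof of Proposition 8

Choose $\gamma$, and then an integer $L$, so that
$$\delta:=\sqrt{3\gamma}+(1+8/\alpha)/L<\varepsilon^2/4.$$
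Put $\kappa=1/(8L)$ and $c_1=\gamma/(4L)$. Given $c_0$, fix an integer $k_0\ge128/(c_1\eta^2)$ and a number $\Lambda>\max\{2,6/(c_0c_1\eta^2)\}$. Let $\beta_k=\Lambda^{k-k_0}$ and $K=\max\{1/\beta_0,\,2/(c_1\varepsilon^2)\}$. By (1), $I(X;Z)\ge2\varepsilon^2$, so $c_1m\ge4$.

We first arrange (A3). Let $S_0=\emptyset$. For $1\le k\le k_0$, let $S_k$ maximize
$$\sum_{i\le m}\operatorname{Var}M_i(Z,Z_S)-\eta^2|S|/\beta_k$$
over $S\supseteq S_{k-1}$. Write $Z^k=(Z,Z_{S_k})$, keeping the earlier probes. Then $|S_k|-|S_{k-1}|\le\beta_km/\eta^2$, and so $I(X;Z^k)\le3\beta_km/\eta^2$.

By orthogonality of martingale increments, some $k$ satisfies
$$\sum_{i\le m}\|M_i(Z^k)-M_i(Z^{k-1})\|^2\le m/k_0.$$
Take $Z^*=Z^k$, $Z'=Z^{k-1}$ and $\beta=\beta_k$. The maximality of $S_k$ gives (A3) for any $V\subseteq\{1,\dots,m\}$. At most $c_1m/2$ indices have $\|M_i(Z')-M_i^*\|>\eta/8$.

Conditional expectation is a contraction, so each $M_i^*$ is more than $\varepsilon$ from the span of its predecessors. The Gram matrix of $M_1^*,\dots,M_m^*$ thus has determinant at least $\varepsilon^{2m}$ and trace at most $m$.

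It follows that these vectors cannot all lie within $\delta$ of a space of dimension at most $m/2$. If they did, the smallest $\lceil m/2\rceil$ eigenvalues would sum to at most $\delta^2m$. The determinant would then be at most $(2\delta^2)^{m/2}e^m\le(4\delta)^m<\varepsilon^{2m}$.

We now choose the level. For $1\le l\le L$, let $E_{il}=\{M_i^*>l/L\}$. Call $(i,l)$ *light* if (A2) holds for $i$ at $x=l/L$. For each $i$, all but at most $8/\alpha$ values of $l$ are light. Let $V_l$ be a maximal set of indices, light at $l$, such that $P(E_{il}\triangle E_{jl})>3\gamma$ for distinct $i,j\in V_l$.

Since $|M_i^*-L^{-1}\sum_l1_{E_{il}}|\le1/L$, every $M_i^*$ is within $\delta$ of the span of the $1_{E_{jl}}$ with $j\in V_l$. Hence $|V_l|>m/(2L)$ for some $l$. Put $x=l/L$.

By pigeonhole, at least $c_1m$ indices in $V_l$ have probabilities $P(E_{il})$ within $\gamma$ of one another. These satisfy (A1). Discarding those with $\|M_i(Z')-M_i^*\|>\eta/8$ leaves a set $V$ with $|V|\ge c_1m/2\ge2$. Finally,
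$$I(X;Z')\le3\beta m/(\Lambda\eta^2)<c_0\beta|V|.\qquad∎$$

## 5 Minima and Maxima of Coupled Samples

Total positivity enters only through the following fact: *every finite list of probes has an MTP$_2$ law*. Indeed, the kernel from $X_j$ to a probe is MTP$_2$, and products and marginals of MTP$_2$ functions are MTP$_2$ [KR80].

A *state* $\xi$ is a list of probe locations together with their values. Write $P(\xi)$ for the probability of these values, and set
$$p_i(\xi)=E[X_i\mid\xi],\qquad b_i(\xi)=\frac{1+2p_i(\xi)}4,\qquad C_{ij}(\xi)=\operatorname{Cov}(X_i,X_j\mid\xi).$$
States with the same locations are ordered coordinate-wise.

**Lemma 9.** *Let $\xi0$ and $\xi1$ be the extensions of $\xi$ by a probe at $j$.*

(a) *The function $p_i$ is increasing, and $C_{ij}\ge0$.*

(b) *We have $2C_{ij}\le p_i(\xi1)-p_i(\xi0)\le3C_{ij}$. The probe changes $p_i$ by a centered amount of variance at most $2C_{ij}^2$. It lowers $C_{ii'}$ in mean by at least $C_{ij}C_{i'j}$.*

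(c) *$C_{ii'}\ge C_{ij}C_{ji'}$.*

(d) *If $\xi$ and $\xi'$ are comparable, then $|p_i(\xi')-p_i(\xi)|\ge C_{ij}(\xi)\,|p_j(\xi')-p_j(\xi)|$.*

*Proof.* For (a), apply the MTP$_2$ inequality to the list extended by one probe, and by two probes, respectively.

The covariance of $X_i$ with the new probe is $C_{ij}/2$. Therefore $p_i(\xi1)-p_i(\xi0)=C_{ij}/(2b_j(1-b_j))$. Now (b) follows from $b_j\in[1/4,3/4]$ and the law of total covariance. Part (c) follows because $C_{ii'}$ remains nonnegative after the probe.

For (d), let $\xi'\ge\xi$ and $b'=b_j(\xi')$. By (a),
$$p_i(\xi')\ge b'p_i(\xi1)+(1-b')p_i(\xi0)\ge p_i(\xi)+2(b'-b_j(\xi))C_{ij}(\xi).$$
The case $\xi'\le\xi$ is symmetric. ∎

Fix a set $U$ of $n$ coordinates. Each $j\in U$ *rings* at the times of a rate-one Poisson process, and each ring carries an independent uniform *mark* $\zeta\in[0,1]$. At a ring of $j$, the *sampler* appends a probe at $j$ with value $1\{\zeta>1-b_j(\xi)\}$. Let $S(t)$ be the multiset of coordinates rung by time $t$. Given $S(t)$, the state $\xi(t)$ has the law of $Z_{S(t)}$.

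We allow *censoring*: rings outside an adapted decreasing set $G(s)\subseteq U$ are ignored. Without censoring, $G(s)=U$. In either case $p_i(s)=p_i(\xi(s))$ is a martingale. Two samplers with the same rings, marks and censoring preserve the order of their states.

For two states with the same locations, put $p=p(\xi)$, $p'=p(\xi')$ and
$$e_i=\big(p_i(\xi\vee\xi')-p_i\vee p_i'\big)+\big(p_i\wedge p_i'-p_i(\xi\wedge\xi')\big).$$
Both terms are nonnegative. They measure how far prediction is from commuting with maximum and minimum.

**Lemma 10.** *The following hold with or without censoring.*

(a) *$E\sum_{i,j\in G(s)}C_{ij}(s)\le n/s$.*

(b) *If two samplers share their rings and censoring, and share their marks after time $t$, then*
$$\int_t^\infty E\sum_{i\in G(s)}e_i(s)^2\,ds\le12tn.$$

(c) *For these samplers, $s\ge t$, and a bounded stopping time $s'\ge s$,*
$$E\big[(p_i-p_i')_+(s')\mid\mathcal F_s\big]\le(p_i-p_i')_+(s)+e_i(s).$$
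*This remains true if we also condition on the locations and times of all rings.*

(d) *Let $Z$ be a summary, and let $h_i(\xi)=\operatorname{Var}(E[X_i\mid\xi,Z]\mid\xi)$. Then*
$$\int_0^\infty E\sum_{i\in G(s)}h_i(s)\,ds\le2I(X;Z).$$
*If there is no censoring up to time $t\le s$, then*
$$E|M_i(Z)-x|\le E\big[\,|p_i(s)-x|+\sqrt{h_i(s)}\ \big|\ S(t)\big].$$

*Proof.* (a) Call the left side $y(s)$. Shrinking $G$ only lowers it. By Lemma 9(b), rings lower it at rate at least $E\sum_{j\in G}(\sum_{i\in G}C_{ij})^2\ge y^2/n$. Integrating gives the bound.

(b) Consider
$$\Gamma=\log\frac{P(\xi\vee\xi')P(\xi\wedge\xi')}{P(\xi)P(\xi')}\ge0.$$
Each probe value has conditional probability at least $1/4$, so $E\Gamma(t)\le2tn\log4\le3tn$.

At a later ring of $j$, the maximum and minimum of the two new bits have means $b_j\vee b_j'$ and $b_j\wedge b_j'$. The entropy terms in the mean increment of $\Gamma$ therefore cancel. Writing $\mathrm{kl}$ for binary relative entropy, what remains is
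$$-\mathrm{kl}\big(b_j\vee b_j'\,\|\,b_j(\xi\vee\xi')\big)-\mathrm{kl}\big(b_j\wedge b_j'\,\|\,b_j(\xi\wedge\xi')\big).$$
By Pinsker's inequality this is at most $-e_j^2/4$. Since $\Gamma$ stays nonnegative, (b) follows.

(c) At time $s$, start a third sampler $\xi^+$ from $\xi\vee\xi'$, with the same marks. Then $p_i^+-p_i'$ is a martingale that dominates $(p_i-p_i')_+$. Its initial value is at most the right side.

(d) A probe at $j$ lowers $I(X;Z\mid\xi)$ in mean by the conditional information between the probe and $Z$. This is at least $h_j/2$, which gives the first claim. For the second, Jensen's inequality shows that $E\big[\,|E[X_i\mid\xi,Z]-x|\ \big|\ \xi\big]$ increases in mean with each probe. It starts at $E|M_i(Z)-x|$ and is at most $|p_i-x|+\sqrt{h_i}$. ∎

## 6 Proof of Theorem 6

Assume Condition A. From now on, constants may depend on $\gamma$ and $\kappa$. Define the *deficit* of a summary by
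$$D_i(Z)=E|M_i^*-x|-E|M_i(Z)-x|,$$
and write $D_i(S)=D_i(Z_S)$. The deficit decreases as $S$ grows. Say that $S$ *resolves* $i$ if
$$P\big(\chi_i(M_i(Z_S)-x)<2\kappa\big)\le\alpha.$$

**Lemma 11.** *Among the $i\in V$ with $D_i(S)\le\eta$, all but at most $|S|/\beta$ are resolved by $S$.*

*Proof.* Exclude the indices counted in (A3). Put $W=M_i^*-x$, $w=E[W\mid Z_S]$ and $y=M_i(Z_S)-x$. Then $E|y-w|\le\eta$. Taking $\operatorname{sgn}0=1$, we get
$$2E[\,|W|;\ \chi_i\ne\operatorname{sgn}w]=E|W|-E|w|\le2\eta.$$
By (A2), $P(\chi_i\ne\operatorname{sgn}w)\le\alpha/8+\eta/(4\kappa)$. Also by (A2), $E[|W|\mid Z_S]\ge3\kappa$ outside an event of probability $\alpha/2$. This conditional expectation is within $3\eta$ of $y\operatorname{sgn}w$ in $L^1$. Hence $P(\chi_iy<2\kappa)\le5\alpha/8+4\eta/\kappa\le\alpha$. ∎

Run the uncensored sampler on a set $U\subseteq V$ of size $n$. The function $t\mapsto P(D_i(S(t))\le\eta)$ is continuous and increasing. Let $\tau_i(U)$ be the first time it reaches $1/2$. Shrinking $U$ can only increase $\tau_i(U)$.

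The next lemma says that soon after this time, no short summary has a much smaller deficit.

**Lemma 12.** *There is $C$ such that the following holds. Let $\rho\ge2$ be an integer and $R=(2\rho)^{\rho+1}$. If $0<Ru\le\beta/(2\rho)$ and $I(X;Z)\le n/\rho^2$, then*
$$\sum_{i\in U:\ \tau_i(U)\le u}E\big(D_i(S(Ru))-D_i(Z)\big)_+\le C\rho^{-1/8}n.$$

On the other hand, many coordinates cannot be resolved abruptly at a small time.

**Lemma 13.** *For every $R\ge1$ there is $t_*>0$ such that the following holds for $0<\tau\le t_*$. The expected number of $i\in U$ that are resolved by $S(R\tau)$ and satisfy $D_i(S(\tau))-D_i(S(R\tau))\ge\eta/2$ is at most $n/10$.*

To combine the lemmas we need a set on which the times $\tau_i$ are comparable. An extremal choice provides one.

*Proof of Theorem 6.* Let $\lambda_0$ be a large constant. Call $(U,Z,\lambda)$ *admissible* if $\emptyset\ne U\subseteq V$, $\lambda\ge\lambda_0$, and
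$$I(X;Z)\le e^{-\lambda}\beta|U|,\qquad D_i(Z)\le\eta/4-\lambda^{-1/20}\quad(i\in U).$$
If the theorem fails with $c_0=e^{-\lambda_0}$, there is an admissible triple.

By (A1) and (A2), $D_i(\emptyset)\ge8\kappa(\gamma-\alpha)\ge\eta$. So (1) gives $I(X;Z)\ge\eta^2$ for every admissible triple, and the admissible values of $\lambda$ are bounded. Choose a triple whose $\lambda$ exceeds half their supremum. Put $n=|U|$ and $u=e^{-3\lambda}\beta$.

*Case 1: at least $n/2$ indices have $\tau_i(U)\le u$.* Apply Lemma 12 with $\rho=\lfloor\sqrt\lambda\rfloor$, so that $R\le e^{\lambda/2}$. By Markov's inequality, there are a multiset $S$ with $|S|\le3Run$ and a set $U'$ with $|U'|\ge n/4$ such that
$$D_i(S)\le D_i(Z)+12C\rho^{-1/8}\qquad(i\in U').$$
For large $\lambda_0$, the last term is below $\lambda^{-1/20}-(2\lambda)^{-1/20}$. Thus $(U',Z_S,2\lambda)$ is admissible, a contradiction.

*Case 2: the set $W=\{i:\tau_i(U)>u\}$ has at least $n/2$ elements.* For nonempty $U'\subseteq W$, put $\tau(U')=\min_{i\in U'}\tau_i(U')\ge u$. Choose $U_1\subseteq W$ to maximize
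$$|U_1|^6\min\{\tau(U_1),\beta\},$$
and write $n_1=|U_1|$ and $\tau=\tau(U_1)$. Comparison with $W$ gives $n_1\ge e^{-\lambda/2}n/2$. Hence $I(X;Z)\le2e^{-\lambda/2}\beta n_1$.

Run the sampler on $U_1$. For $s\le\tau$ and $i\in U_1$ we have
$$P(D_i(S(s))>\eta)\ge1/2.\tag{3}$$
Since $D_i(Z)\le\eta/4$, Lemma 10(d) gives $Eh_i(s)\ge\eta^2/4$ for these $s$, and then
$$\tau\le16\eta^{-2}e^{-\lambda/2}\beta.$$
In particular $64\tau\le\beta$. By the maximality of $U_1$, at most half of its indices have $\tau_i(U_1)>64\tau$.

Fix a constant $\rho$ with $C\rho^{-1/8}\le\eta/80$, and put $R'=64(2\rho)^{\rho+1}$. For large $\lambda_0$, Lemma 12 applies to $U_1$ with $u$ replaced by $64\tau$. Consider the indices with $\tau_i(U_1)\le64\tau$. In expectation:

- at least $n_1/4$ of them have $D_i(S(\tau))>\eta$, by (3);
- at most $n_1/20$ have $D_i(S(R'\tau))>\eta/2$, by Lemma 12;
- at most $R'\tau n_1/\beta\le n_1/20$ of the rest are unresolved by $S(R'\tau)$, by Lemma 11.

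This leaves more than $n_1/10$ indices of the kind counted in Lemma 13. For large $\lambda_0$ we have $\tau\le t_*(R')$, a contradiction. ∎

## 7 Conclusion

For a totally positive distribution, the cost of compression is governed by the covariance spectrum, uniformly in the dimension. So is the number of bumps in an accurate kernel estimator. Our argument gives a very poor constant. Weakly observed independent bits show only that $K(\varepsilon)$ must be of order at least $\varepsilon^{-2}$.

**Question 14.** Can $K(\varepsilon)$ be taken polynomial in $1/\varepsilon$?

Corollary 5 bounds the number of centers from below. A small sample can have an exponentially large min-max closure, so our results neither confirm nor refute the hope expressed in [ZR19].

**Problem 15.** Determine how many samples an optimally weighted estimator on the min-max closure needs, in terms of $d$ and the covariance spectrum.

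## A Proof of Lemma 12

Let $A=\{i:\tau_i(U)\le u\}$ and $T=1/\rho$. Call a family $(a_i)$ of nonnegative variables *negligible* if $\sum_iEa_i\le C\rho^{-1/8}n$.

We use a rearrangement inequality. Let $p\in[0,1]$ have quantile function $Q$, let $v$ be uniform on $[0,1]$ and defined on the same space, and let $(p',v')$ be an independent copy of $(p,v)$. Then
$$E|p-Q(v)|\le2\big(E[(p-p')_+;\ v<v']\big)^{1/2}.\tag{4}$$
Indeed, the events $\{Q(v)\le y<p\}$ and $\{p\le y<Q(v)\}$ have the same probability $z(y)$, and $z(y)^2\le P(v<v',\ p'\le y<p)$. Integrate over $y\in[0,1]$ and apply Cauchy–Schwarz.

**Step 1: two censored samplers.** The sum $\sum_i\operatorname{Var}p_i(s)$ is increasing and at most $n$. So some $t=(2\rho)^au$, with $1\le a\le\rho$, satisfies
$$\sum_iE\big(p_i(2\rho t)-p_i(t)\big)^2\le n/\rho.\tag{5}$$

Take two samplers with common rings. Up to time $t$, each reads its probes from a private copy of $(X,Z^*)$. They thus carry independent sign vectors $\chi$ and $\chi'$. After time $t$ they use common marks. Let $\omega$ consist of the rings and the common marks, and let $E_\omega$ denote expectation given $\omega$. Given $\omega$, the two samplers are independent and identically distributed.

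Let $G_0$ be the set of indices resolved by $S(t)$. The multiset $S(t)$ contains $\rho$ independent copies of $S(u)$, so $P(D_i(S(t))>\eta)\le2^{-\rho}$ for $i\in A$. By Lemma 11 and $t\le\beta/\rho$, the family $1\{i\in A\setminus G_0\}$ is negligible.

By Lemma 10(b), choose $s_0\in[\rho t,2\rho t]$ with $\sum_iEe_i(s_0)^2\le12n/\rho$. Note that $s_0\le T/2$. Let $\phi$ be the projection of $\mathbb R$ onto $[x-2\kappa,x+2\kappa]$, and put
$$\Delta_i(s)=E_\omega\big|\phi(p_i(s))-\phi(p_i(t))\big|.$$
We censor $i$ from time $T_i$ on. Here $T_i=s_0$ if $i\notin G_0$. Otherwise $T_i$ is the first $s\ge s_0$ with $\Delta_i(s)>\alpha\kappa$.

This defines $G(s)=\{i:T_i>s\}$ recursively, ring by ring, as a function of $\omega$ up to time $s$. For $s\ge s_0$ and $i\in G(s)$,
$$P_\omega\big(\chi_i(p_i(s)-x)<\kappa\big)\le2\alpha.\tag{6}$$
Put $\theta_l=(2^l\rho)^{-1/4}$. By Lemma 10(b), choose deterministic times $s_l\in[2^l\rho t,2^{l+1}\rho t]$ for $l\ge1$ so that, for all $l\ge0$,
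$$\sum_iE[e_i(s_l);\ i\in G(s_l)]\le4\theta_l^2n.\tag{7}$$

**Step 2: samplers of middle rank hardly move.** Let $\bar p_i(s)=p_i(s\wedge T_i\wedge T)$. Put $\pi_i=P(\chi_i=-1)\in[\gamma,1-\gamma]$ and $B_i=[\pi_i-3\alpha,\pi_i+3\alpha]$.

Fix $i$, and fix $l$ with $s_l<T$. Let $Q_l$ be the quantile function of $\bar p_i(s_l)$ given $\omega$. Breaking ties with private randomness, write $\bar p_i(s_l)=Q_l(v)$ and $\bar p_i'(s_l)=Q_l(v')$. The ranks $v,v'$ are known at time $s_l$, and are independent and uniform given $\omega$. Let $E'$ and $P'$ average over the private randomness of the second sampler only.

Suppose $i\in G(s_l)$ and $v\in B_i$. By (6), the event $\{p_i'(s_l)\le x\}$ differs from $\{\chi_i'=-1\}$ by probability at most $2\alpha$. It is an initial segment of ranks, so it differs from $\{v'<v\}$ by probability at most $5\alpha$. Thus (A1) and (6) give, for all $s\ge s_l$ and $j\in G(s)\setminus\{i\}$,
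$$P'\big(v'<v,\ p_j'(s)\ge x+\kappa\big)\ge\gamma/2,\qquad P'\big(v'>v,\ p_j'(s)\le x-\kappa\big)\ge\gamma/2.\tag{8}$$

At time $s_l$, start samplers $\xi^+$ and $\xi^-$ from $\xi\vee\xi'$ and $\xi\wedge\xi'$, with the common marks and censoring. The process
$$N(s)=E'\big[1_{v'<v}\,(p_i^+-p_i)(s)+1_{v'>v}\,(p_i-p_i^-)(s)\big]$$
is a nonnegative martingale, and $N(s_l)\le E'e_i(s_l)$.

If $p_j(s)\le x$, apply Lemma 9(d) to $\xi\le\xi^+$, using $p_j^+\ge p_j'$ and the first part of (8). Otherwise use $\xi^-$ and the second part. In both cases,
$$C_{ij}(s)\le\frac{2N(s)}{\gamma\kappa}\qquad(j\in G(s)\setminus\{i\}).$$

Stop when $N$ first exceeds $\theta_l$. Until then, Lemma 9(b) bounds the variance rate of $p_i$ by $1+C\theta_l\sum_{j\in G}C_{ij}$. Doob's inequality bounds the probability of stopping. Therefore
$$E\big[(\bar p_i(s_{l+1})-\bar p_i(s_l))^2;\ v\in B_i\big]\le s_{l+1}+C\theta_l\,E\!\int_{s_l}^{s_{l+1}}\!1_{i\in G}\sum_{j\in G}C_{ij}\,ds+\frac{E[e_i(s_l);\,i\in G(s_l)]}{\theta_l}.\tag{9}$$
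By Lemma 10(a), (7) and $s_{l+1}\le4s_l$, the sum of (9) over $i$ is at most $C(s_l+\theta_l)n$.

**Step 3: few coordinates are censored.** Apply (4), given $\omega$, to $\bar p_i(s_{l+1})$ and $v$. Together with Lemma 10(c), this yields
$$E\int_{B_i}|Q_{l+1}-Q_l|\le2\big(E[e_i(s_l);\,i\in G(s_l)]\big)^{1/2}+E\big[|\bar p_i(s_{l+1})-\bar p_i(s_l)|;\ v\in B_i\big].$$
By (7) and (9), the sum over $i$ is at most $C(\sqrt{s_l}+\sqrt{\theta_l})n$. The further sum over $l$ with $s_l<T$ is geometric, and is at most $C\rho^{-1/8}n$.

Let $Q$ and $Q_\infty$ be the quantile functions of $p_i(t)$ and $\bar p_i(T)$ given $\omega$. We have $\int_0^1|Q_0-Q|\le E_\omega|p_i(s_0)-p_i(t)|$. By (5), we conclude that $\int_{B_i}|Q_\infty-Q|$ is negligible.

For $i\in G_0$, the function $\phi\circ Q$ equals $x-2\kappa$ on $(0,\pi_i-\alpha)$ and $x+2\kappa$ on $(\pi_i+\alpha,1)$. Since $Q_\infty$ is increasing,
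$$\int_0^1|\phi\circ Q_\infty-\phi\circ Q|\le\frac1\alpha\int_{B_i}|Q_\infty-Q|.$$
Now let $v$ be the rank of $p_i(t)$. By (4) and Lemma 10(c),
$$E|\bar p_i(T)-Q_\infty(v)|\le2\big(2E|p_i(s_0)-p_i(t)|+Ee_i(s_0)\big)^{1/2},$$
which is negligible. The last two displays show that $1_{i\in G_0}\Delta_i(T_i\wedge T)$ is negligible. By the definition of $T_i$, so is $1\{i\in A,\ T_i\le T\}$. Hence so is $1_{i\in A}\Delta_i(T)$.

**Step 4: comparison with $Z$.** For $p,q\in[0,1]$,
$$|p-x|-\operatorname{sgn}(q-x)\,(p-x)\le|\phi(p)-\phi(q)|/\kappa.$$
Take $p=p_i(T)$ and $q=p_i(t)$. Since $p_i$ is a martingale, for $t\le s\le T$ we get
$$E\big[|p_i(s)-x|\mid S(t)\big]\le E\big[|p_i(t)-x|+\Delta_i(T)/\kappa\mid S(t)\big].$$

By Lemma 10(d), some $s\in[T/2,T]$ has $E\sum_{i\in G(s)}h_i(s)\le4n/\rho$. With Step 3, this makes $1_{i\in A}\sqrt{h_i(s)}$ negligible. The second part of Lemma 10(d) now gives
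$$D_i(S(t))-D_i(Z)\le E\big[\Delta_i(T)/\kappa+\sqrt{h_i(s)}\ \big|\ S(t)\big].$$
The right side is negligible on $A$, and $D_i(S(Ru))\le D_i(S(t))$. ∎

## B Proof of Lemma 13

We use Friedgut's theorem [Fri98] in the following form. Let $f$ be a $[0,1]$-valued function of countably many fair bits. Let $w_b$ be its mean absolute change when bit $b$ is flipped, and suppose $\sum_bw_b\le L$. If $\mathcal J$ contains every $b$ with $w_b\ge\epsilon$, then for all $\ell\ge1$,
$$\|f-E[f\mid\text{bits in }\mathcal J]\|^2\le L/\ell+3^\ell L\sqrt\epsilon.\tag{10}$$
Indeed, the Fourier weight above degree $\ell$ is at most $L/\ell$. By $(4/3,2)$-hypercontractivity, the weight of degree at most $\ell$ on sets containing $b$ is at most $3^\ell w_b^{3/2}$.

Suppose the conclusion of the lemma fails. We will find two resolved coordinates that violate (A1). Put $\sigma=\eta/24$, $\delta=\sigma^3/10$ and $t_1=R\tau$. We choose large constants $k,\rho,L$ in this order, and $t_*$ last.

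**Step 1: replicas.** As in (5), there is $t=(2\rho)^{-2a}\tau$, with $1\le a\le\rho$, such that
$$\sum_iE\big(p_i(4\rho^2t)-p_i(t)\big)^2\le n/\rho.\tag{11}$$
Run uncensored samplers $0,1,\dots,k$, which we call *replicas*. They have common rings, independent marks up to time $t$, and common marks afterwards. Replicas $1,\dots,k$ are the *references*. By Lemma 10(b), choose $t_0\in[\rho t,2\rho t]$ so that $\sum_iE(e_i^{ab})^2\le12n/\rho$ at time $t_0$ for every pair $a,b$.

Below, $p_i^a$, $C_{ij}^a$ and $e_i^{ab}$ are evaluated at $t_0$, and $F_i^a=p_i^a(t_1)$. Let $E_*$ average over the marks after $t_0$, with everything else fixed. Lemma 10(c) gives
$$E_*(F_i^a-F_i^b)_+\le(p_i^a-p_i^b)_++e_i^{ab}.\tag{12}$$
Comparing $\xi^a$ with $\xi^a\wedge\xi^b$ and with $\xi^a\vee\xi^b$ in Lemma 9(d), we get for every $j$
$$C_{ij}^a(p_j^a-p_j^b)\le e_i^{ab}\ \text{ if }p_i^a\le p_i^b,\qquad C_{ij}^a(p_j^b-p_j^a)\le e_i^{ab}\ \text{ if }p_i^b\le p_i^a.\tag{13}$$

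Let $\mathcal H$ be generated by the rings and by the marks that the references use up to $t_0$. Let $\tilde F$ be obtained from $F^0$ by resampling the marks in $(t,t_0]$. Given $\mathcal H$, the vector $\tilde F$ is distributed as the predictions of $Z_{S(t_1)}$.

Apply Lemma 10(b), from time $t_0$, to replica $0$ and its resampled version. It gives a time in $[t_0,2\rho t_0]$ at which $\sum_iEe_i^2\le12n/\rho$. Lemma 10(c) at that time, together with (11), yields
$$\sum_iE|F_i^0-\tilde F_i|\le Cn/\sqrt\rho.\tag{14}$$

**Step 2: good coordinates.** Put $g_{i,a}^\pm=E_*(F_i^a-x)_\pm$. Call replica $a$ *active* at $i$ if both numbers are at least $\sigma$. Call replica $0$ *regular* at $i$ if two conditions hold:

- $e_i^{0a}\le\delta$ for all $a$;
- if $0$ is active at $i$, then each of $[p_i^0-\sigma,p_i^0]$ and $[p_i^0,p_i^0+\sigma]$ contains $p_i^a$ for some reference $a$ active at $i$.

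At most $2(1+1/\sigma)$ active replicas can lack such a neighbor. By exchangeability, the second condition fails with probability at most $2(1+1/\sigma)/k$.

Let $\mathcal W$ be the set of rings in $(t_0,t_1]$, and let $j(m)$ be the location of ring $m$. Call $i$ *good* if:

1. $S(t_1)$ resolves $i$, and $\min\{g_{i,1}^+,g_{i,1}^-\}\ge3\sigma$;
2. $e_i^{ab}\le\delta$ and $\sum_{m\in\mathcal W}C^a_{i,j(m)}\le L$ for all references $a,b$;
3. given $\mathcal H$, replica $0$ is regular at $i$ with probability at least $1-\sigma$, and $E[|F_i^0-\tilde F_i|\mid\mathcal H]\le\sigma$.

Goodness is $\mathcal H$-measurable. Given the rings,
$$2E\min\{g_{i,1}^+,g_{i,1}^-\}=D_i(S(t_0))-D_i(S(t_1)).$$
Since $t_0\le\tau$, this is at least $\eta/2$ for the indices counted in the lemma. Each of them satisfies condition 1 with probability at least $\eta/8$. So in expectation at least $\eta n/80$ indices satisfy condition 1.

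By Lemma 10(a),
$$E\sum_i\sum_{m\in\mathcal W}C^a_{i,j(m)}\le t_1n/t_0\le R(2\rho)^{2\rho}n.$$
Together with the choice of $t_0$, (14) and Markov's inequality, this lets us choose $k$, then $\rho$, then $L$, so that conditions 2 and 3 fail for at most $\eta n/160$ indices in expectation. The expected number of good indices is then at least $\eta n/160$.

**Step 3: two good coordinates agree on the active references.** Let $i$ be good and let $a$ be a reference. The function $F_i^a$ is increasing in the marks of $\mathcal W$. By Lemma 9(b) and the martingale property, moving the mark of $m$ from $0$ to $1$ raises its mean by at most $3C^a_{i,j(m)}$. Hence flipping the $l$-th binary digit of that mark changes $F_i^a$ by at most $6\cdot2^{-l}C^a_{i,j(m)}$ in mean.

By (10), there is $\epsilon=\epsilon(L,\delta)>0$ such that $F_i^a$ is within $2\delta$ in $L^2(E_*)$ of a function $f_i^a$ of the following form. It takes values in $\delta\mathbb Z\cap[0,1]$, and it depends only on the first $\log_2(1/\epsilon)$ digits of the marks in
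$$N^a(i)=\{m\in\mathcal W:\ C^a_{i,j(m)}\ge\epsilon\}.$$
The *type* of $i$ records which references are active at $i$, together with $N^a(i)$ and $f_i^a$ for those references.

We claim that $N^a(i)$ meets $N^1(i)$ for every active reference $a$, including $a=1$. Otherwise $f_i^a$ and $f_i^1$ are independent. Both numbers $E_*(F_i^a-F_i^1)_\pm$ are then at least $(\sigma-2\delta)^2-4\delta>\delta$. This contradicts (12).

Next, if $m\in N^a(i)$, then Lemma 9(c) gives
$$N^a(i)\subseteq\{m':C^a_{j(m),j(m')}\ge\epsilon^2\}\subseteq\{m':C^a_{i,j(m')}\ge\epsilon^3\}.$$
The middle set depends only on $a$ and $m$, and the last has at most $L/\epsilon^3$ elements. Thus one element of $N^1(i)$ leaves boundedly many choices for $N^1(i)$. By the claim, it also leaves boundedly many choices for the other sets, and hence for the type.

There are therefore at most $C'|\mathcal W|$ types, where $C'=C'(k,L,\delta)$. Also $E|\mathcal W|\le R\tau n$. Choose $t_*$ with $C'Rt_*<\eta/160$. Then, with positive probability, two distinct good indices $i,j$ have the same type. Condition on such an outcome of $\mathcal H$.

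**Step 4: the agreement extends to a new sample.** For every active reference $a$, the functions $F_i^a$ and $F_j^a$ are within $4\delta$ in $L^2(E_*)$. Activity gives $\operatorname{Var}_*F_i^a\ge4\sigma^2$. By the law of total covariance and Lemma 9(a),
$$C_{ij}^a\ge\operatorname{Cov}_*(F_i^a,F_j^a)\ge\sigma^2.$$

Suppose replica $0$ is regular at both $i$ and $j$. Note that $\delta/\sigma^2+5\delta\le\sigma$. So (13) and (12) give, for every active reference $a$,
$$E_*(F_i^a-F_j^0)_+\le\sigma\ \text{ if }p_i^a\le p_i^0,\qquad E_*(F_i^0-F_j^a)_+\le\sigma\ \text{ if }p_j^0\le p_j^a.\tag{15}$$
We claim that
$$E_*\min\{(F_i^0-x)_+,\ (F_j^0-x)_-\}\le3\sigma.\tag{16}$$
This is clear if $g_{i,0}^+<\sigma$ or $g_{j,0}^-<\sigma$.

If $0$ is active at $i$, regularity provides an active reference with $p_i^0-\sigma\le p_i^a\le p_i^0$. Then (12) and (15) give $E_*(F_i^0-F_j^0)_+\le3\sigma$, which implies (16). If $0$ is active at $j$, use an active reference just above $p_j^0$ in the same way.

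In the remaining case, $g_{i,0}^-<\sigma$ and $g_{j,0}^+<\sigma$. Since $g_{i,1}^-\ge3\sigma$, inequality (12) forces $p_i^1\le p_i^0$. But then (15) gives $g_{j,0}^+\ge g_{i,1}^+-\sigma\ge2\sigma$. So this case cannot occur, and (16) holds.

By (16) and condition 3 at both indices,
$$E\big[\min\{(\tilde F_i-x)_+,\ (\tilde F_j-x)_-\}\ \big|\ \mathcal H\big]\le7\sigma.$$
However, $S(t_1)$ resolves both $i$ and $j$. By (A1), the left side is at least $2\kappa(\gamma-2\alpha)>7\sigma$. This contradiction proves the lemma. ∎
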